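\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Prox}{\operatorname{Prox}}

\begin{document}

\title{\Large\bf Sharp stepsizes and nonergodic rates for the inexact golden ratio primal-dual algorithm with linesearch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}
Fang, Liu, Qiu and Chen analyzed an inexact golden ratio primal-dual algorithm with linesearch (IP-GRPDAL). They obtained subsequential convergence and an $O(1/N)$ ergodic rate under a local form of the condition $\tau\sigma\|A\|^2<\phi$, with $\phi$ below the golden ratio, and asked for a nonergodic rate. We prove convergence of the whole inexact sequence and the same ergodic rate when $\tau\sigma\|A\|^2<4\phi/(1+\phi)$ and $1<\phi\le3$. This bound is sharp for each such $\phi$. For $\phi>3$, the condition $\tau\sigma\|A\|^2<4\phi/(\phi-1)^2$ suffices. A new linesearch works for every $\phi>1$ and comes arbitrarily close to the sharp bound for $\phi\le2$. For tolerances of order $o(k^{-2})$, the residual and the gap at the last iterate are $o(1/\sqrt N)$, both for fixed stepsizes and for a safeguarded form of the linesearch. The unmodified IP-GRPDAL with bounded stepsizes has a polynomial nonergodic rate, and an example shows that its dimension-free exponent is strictly below $1/2$.

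\section{Introduction}
Let $X$ and $Y$ be finite-dimensional Euclidean spaces, let $f$ and $g$ be proper lower semicontinuous convex functions on $X$ and $Y$, and let $A:X\to Y$ be linear and nonzero. We study the problem
\begin{equation}\label{prob}
\min_{x\in X}\max_{y\in Y}\ L(x,y)=f(x)+\ip{Ax}{y}-g(y),
\end{equation}
which is the saddle point form of $\min_x f(x)+g^*(Ax)$. A saddle point $\bar w=(\bar x,\bar y)$ is assumed to exist.

The primal-dual algorithm of Chambolle and Pock \cite{CP} solves \eqref{prob} by two proximal steps and an extrapolation. Its stepsize condition $\tau\sigma\|A\|^2<1$ was later relaxed to the sharp bound $4/3$; see \cite{BUG,HMXY,LY}. Chang and Yang \cite{CY} replaced the extrapolation by Malitsky's convex combination \cite{M}. This gives the golden ratio primal-dual algorithm (GRPDA)
\begin{equation}\label{grpda}
\begin{cases}
z^{k+1}=\frac{\phi-1}{\phi}x^k+\frac1\phi z^k,\\
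x^{k+1}=\Prox_{\tau f}(z^{k+1}-\tau A^*y^k),\\
y^{k+1}=\Prox_{\sigma g}(y^k+\sigma Ax^{k+1}),
\end{cases}
\end{equation}
which converges if $1<\phi\le(1+\sqrt5)/2$ and $\tau\sigma\|A\|^2<\phi$. Refined analyses \cite{CY2,CYZ2} allow
\begin{equation}\label{old}
1<\phi<1+\sqrt3,\qquad \tau\sigma\|A\|^2<\frac{\phi(2+2\phi-\phi^2)}{1+\phi}.
\end{equation}
The right-hand side of \eqref{old} never exceeds $1.66$. A linesearch in the style of \cite{MP} was added in \cite{CYZ}, and further stepsize rules appear in \cite{LLLW,STV1}. Building on \cite{STV2}, Soe \cite{Soe} recently reached $\phi<3$ with an adaptive rule. Larger stepsizes for a different convex combination scheme are given in \cite{CYBC}.

When the proximal maps have no closed form, the subproblems are solved approximately, as in Rasch and Chambolle \cite{RC}. The IP-GRPDAL method of Fang, Liu, Qiu and Chen \cite{FLQC} combines such approximations with matrix norms and the linesearch of \cite{CYZ}. Their main results \cite[Theorems 3.4 and 3.5]{FLQC} use summable tolerances and bounded stepsizes. They state that every cluster point solves \eqref{prob} and that the ergodic gap is $O(1/N)$. The nonergodic rate is left there as an open problem.

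Our contributions are the following. Put
\begin{equation}\label{Theta}
\Theta(\phi)=\frac{4\phi}{1+\phi}\quad(1<\phi\le3),\qquad
\Theta(\phi)=\frac{4\phi}{(\phi-1)^2}\quad(\phi>3).
\end{equation}
\begin{itemize}
\item For every $\phi>1$, the inexact form of \eqref{grpda} converges, with an $O(1/N)$ ergodic rate, if $\tau\sigma\|A\|^2<\Theta(\phi)$ (Theorem \ref{T1}). This exceeds \eqref{old} by a factor greater than $4/3$. For $\phi\le3$ the condition is also necessary (Theorem \ref{T4}). At the golden ratio the bound rises from $1.618$ to $2.472$, and $\Theta(3)=3$.
\item We give a linesearch with the same guarantees that does not use $\|A\|$. It is available for every $\phi>1$, and for $\phi\le2$ its acceptance constant can be arbitrarily close to $\Theta(\phi)$.
\item We prove an $o(1/\sqrt N)$ nonergodic rate throughout the fixed stepsize range. The same rate holds for the linesearch with a safeguard that still lets the stepsizes increase infinitely often (Theorem \ref{T2}).
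\item For IP-GRPDAL itself, we prove a nonergodic rate $O(N^{-\nu})$ with $\nu>0$ (Theorem \ref{T3}). No dimension-free residual bound with $\nu=1/2$ exists for that method (Theorem \ref{T5}).
\end{itemize}

Section \ref{S2} fixes notation and proves an inequality for approximate subgradients. Section \ref{S3} contains the algorithms and their analysis. Section \ref{S4} gives the two lower bounds, and Section \ref{S5} concludes.

\section{Preliminaries}\label{S2}
Let $\mathcal D=\operatorname{dom}f\times\operatorname{dom}g$. For $w=(x,y)\in\mathcal D$, set
\[
P_w(x')=f(x')-f(x)+\ip{x'-x}{A^*y},\qquad D_w(y')=g(y')-g(y)-\ip{y'-y}{Ax},
\]
\[
G_w(x',y')=P_w(x')+D_w(y')=L(x',y)-L(x,y').
\]
The function $G_w$ is convex and lower semicontinuous, and $G_w(w')=-G_{w'}(w)$ for $w,w'\in\mathcal D$. The gap used in \cite{FLQC} is $G:=G_{\bar w}\ge0$.

For a proper lower semicontinuous convex function $h$, we write $u\in\partial_\delta h(x)$ if $h(x')\ge h(x)+\ip{u}{x'-x}-\delta$ for all $x'$. Equivalently, the nonnegative quantity
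\[
\Gamma(x,u)=h(x)+h^*(u)-\ip xu
\]
is at most $\delta$.

\begin{definition}[type-2 approximation \cite{FLQC,RC}]
The notation $x\approx_2^\delta\Prox_{\tau h}(z)$ means that $(z-x)/\tau\in\partial_\delta h(x)$.
\end{definition}

The method of \cite{FLQC} involves positive definite matrices $S,T$ and a stepsize ratio $\beta$. These can be absorbed into the spaces. Give $X$ and $Y$ the inner products $\ip{\cdot}{S\cdot}$ and $\beta^{-1}\ip{\cdot}{T\cdot}$, and replace $A$ by $\beta T^{-1}A$. Then $L$ and the type-2 approximations are unchanged, and the new operator has norm $\sqrt\beta\|T^{-1/2}AS^{-1/2}\|$. We therefore take $S=I$, $T=I$ and $\beta=1$ without loss of generality. For fixed stepsizes this means $\sigma=\tau$.

The next lemma is an inexact inequality of Zames--Falb type; compare \cite{LRP,ZF}.

\begin{lemma}\label{LZF}
Let $\chi\in(0,1)$ and $u^k\in\partial_{\delta_k}h(x^k)$ for $k\ge j$. Define $\tilde x^j=\tilde u^j=0$ and
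\begin{equation}\label{filter}
\tilde x^{k+1}=\chi\tilde x^k+x^{k+1}-x^k,\qquad \tilde u^{k+1}=\chi\tilde u^k+u^{k+1}-u^k.
\end{equation}
Put $I_n(\tilde u,\tilde x)=\sum_{k=j}^n\ip{\tilde u^k}{\tilde x^k}$ and $J_n(\tilde u,\tilde x)=\sum_{k=j}^{n-1}\ip{\tilde u^k}{\tilde x^{k+1}}$. There is a constant $C_\chi$, depending only on $\chi$, such that
\[
I_n(\tilde u,\tilde x)-tJ_n(\tilde u,\tilde x)\ge-C_\chi\sum_{k=j}^n\delta_k\qquad(n\ge j,\ 0\le t\le\chi).
\]
\end{lemma}
\begin{proof}
It suffices to treat $t=0$ and $t=\chi$. The points $\hat x^k=x^k-\tilde x^k$ satisfy $\hat x^j=x^j$ and $\hat x^{k+1}=\chi\hat x^k+(1-\chi)x^k$. The same holds for $\hat u^k=u^k-\tilde u^k$. Let $E_k=\Gamma(\hat x^k,\hat u^k)$ and $B_k=\Gamma(\hat x^k,u^k)$. These numbers are finite and nonnegative, and $E_j=B_j\le\delta_j$.

Convexity of $h$ and $h^*$ gives
\[
\chi(1-\chi)\ip{\tilde u^k}{\tilde x^k}\ge E_{k+1}-\chi E_k-(1-\chi)\delta_k.
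\]
Summing over $j\le k\le n$ proves the case $t=0$. Next, since $\Gamma(\cdot,u^k)$ is convex,
\begin{align*}
\ip{\tilde u^{k+1}-\chi\tilde u^k}{\tilde x^{k+1}}
&=\ip{u^{k+1}-u^k}{x^{k+1}-\hat x^{k+1}}\\
&=\Gamma(x^{k+1},u^k)+B_{k+1}-\Gamma(x^{k+1},u^{k+1})-\Gamma(\hat x^{k+1},u^k)\\
&\ge B_{k+1}-\chi B_k-\delta_{k+1}-(1-\chi)\delta_k.
\end{align*}
Summing over $j\le k<n$ proves the case $t=\chi$.
\end{proof}

\section{Algorithm and convergence properties}\label{S3}
Throughout, $\phi>1$ and $r=1/\phi$. The tolerances $\delta_k,\varepsilon_k\ge0$ are prescribed, and $e_k:=\delta_k+\varepsilon_k$ is summable. For $0<\lambda<1/(1-r)$, define
\begin{equation}\label{kappa}
a=(1+r)(1-\lambda+\lambda r),\qquad
\kappa(t)=\lambda-\frac{(t-\lambda r)^2}{a}=\frac{\lambda(1+r-\lambda+2rt)-t^2}{a}.
\end{equation}
Then $a>0$ and $\kappa$ is concave. Moreover, $\kappa(0)>0$ when $\lambda<1+r$.

\subsection{Convergence and ergodic rate}
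\noindent\rule{\textwidth}{0.6pt}\\
{\bf Algorithm 1.} Inexact GRPDA with linesearch and averaged dual stepsizes
\begin{enumerate}
\item Choose $\rho\in[0,1)$, $\psi\ge1$ and $\lambda\in(0,1+r)$ with $\rho\psi<1$ and $\kappa(\psi/(1+\rho))>0$. Choose $\eta,\mu\in(0,1)$, $0<\tau_0\le\bar\tau$ and $(x^0,y^0)\in X\times Y$. Set $z^1=x^0$, $x^1\approx_2^{\delta_1}\Prox_{\tau_0f}(z^1-\tau_0A^*y^0)$ and $k=1$.
\item Take a trial value $\tau_k\in[\tau_{k-1},\min\{\psi\tau_{k-1},\bar\tau\}]$.
\item With $\sigma_k=(\tau_k+\rho\tau_{k-1})/(1+\rho)$, compute
\begin{equation}\label{scheme}
\begin{cases}
z^{k+1}=(1-r)x^k+rz^k,\\
y^k\approx_2^{\varepsilon_k}\Prox_{\sigma_kg}(y^{k-1}+\sigma_kAx^k),\\
x^{k+1}\approx_2^{\delta_{k+1}}\Prox_{\tau_kf}(z^{k+1}-\tau_kA^*y^k).
\end{cases}
\end{equation}
Put $t_k=\tau_k/((1+\rho)\tau_{k-1})$. Accept the trial if $\xi=x^{k+1}-x^k$ satisfies
\begin{equation}\label{test}
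\tau_k\sigma_k\|A\xi\|^2\le\eta^2(1+\rho)\kappa(t_k)\|\xi\|^2.
\end{equation}
Otherwise replace $\tau_k$ by $\mu\tau_k$ and repeat Step 3.
\item Increase $k$ by one and go to Step 2.
\end{enumerate}
\noindent\rule{\textwidth}{0.6pt}

\medskip
For $\rho=0$, the updates \eqref{scheme} are those of IP-GRPDAL. For constant stepsizes they are the inexact form of \eqref{grpda}, whatever the value of $\rho$. A rejected trial of Algorithm 1 costs two subproblems, compared with one in \cite{FLQC}.

We shall use the notation
\[
p^k=x^k-z^k,\quad q^k=y^k-y^{k-1},\quad \xi^k=x^{k+1}-x^k=p^{k+1}-rp^k,\quad \hat q^k=q^k-\rho q^{k+1},
\]
\[
b_k=\frac{\tau_k}{1+\rho},\qquad d_k=\rho b_k,\qquad \gamma_k=\frac{d_{k-1}}{\sigma_k}.
\]
Thus $\tau_k=b_k+d_k$, $\sigma_k=b_k+d_{k-1}$, $t_k=b_k/\tau_{k-1}$ and $1-\gamma_k=b_k/\sigma_k$. The following notion covers all the stepsize rules in this paper.

\begin{definition}\label{adm}
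A run of \eqref{scheme}, with $z^1,x^1$ as in Step 1, is admissible if there are constants $\psi\ge1$ with $\rho\psi<1$, $\eta\in(0,1)$, $\kappa_0,\underline\tau,\bar\tau>0$ and
\begin{equation}\label{lam}
0<\lambda<\min\Big\{\frac1{1-r},\frac{5+3r}4\Big\}
\end{equation}
such that all stepsizes lie in $[\underline\tau,\bar\tau]$ and, for $k\ge1$, we have $\tau_k\le\psi\tau_{k-1}$, $\kappa(t_k)\ge\kappa_0$ and
\begin{equation}\label{cond}
\tau_k\sigma_k\ip{A\xi^k}{\hat q^k}^2\le\eta^2(1+\rho)\kappa(t_k)\|\xi^k\|^2\|\hat q^k\|^2.
\end{equation}
\end{definition}

Every $\lambda\in(0,1+r)$ satisfies \eqref{lam}. In the rest of this section, $C$ denotes a constant that may change from line to line. It depends only on the algorithmic parameters, the constants in Definition \ref{adm} and an upper bound for $\|A\|$. It does not depend on $f$, $g$ or the dimensions.

\begin{lemma}\label{L1}
(i) The linesearch of Algorithm 1 is finite, and every run is admissible.

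(ii) Every run of IP-GRPDAL with bounded stepsizes, under the parameter assumptions of \cite{FLQC}, is admissible with $\rho=0$ and some $\lambda<1+r$.

(iii) Every run with fixed stepsizes and $\tau\sigma\|A\|^2<\Theta(\phi)$ is admissible. The constants can be chosen so that $\rho>0$ and \eqref{test} holds for all $\xi\in X$.
\end{lemma}
\begin{proof}
(i) By concavity, the minimum $\kappa_0$ of $\kappa$ on $[0,\psi/(1+\rho)]$ is positive. Since $\sigma_k\le\bar\tau$, inequality \eqref{test} holds for every $\xi$ once $\tau_k\bar\tau\|A\|^2\le\eta^2\kappa_0$. Hence the search stops, and by induction
\[
\tau_k\ge\underline\tau:=\min\{\tau_0,\ \mu\eta^2\kappa_0/(\bar\tau\|A\|^2)\}.
\]
The Cauchy--Schwarz inequality turns \eqref{test} into \eqref{cond}.

(ii) In \cite{FLQC}, $\phi<(1+\sqrt5)/2$ and $\psi=r(1+r)$. The trial value lies in $[\tau_{k-1},\psi\tau_{k-1}]$, and in our normalization the accepted one satisfies
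\begin{equation}\label{oldtest}
\tau_k\tau_{k-1}\|A^*q^k\|^2\le\eta_0^2\phi\|q^k\|^2.
\end{equation}
Here $\eta_0$ is their parameter $\eta$ divided by $\sqrt{\lambda_{\min}(S)\lambda_{\min}(T)}$, and their assumptions give $\eta_0<1$. Their test is passed whenever $\tau_k\tau_{k-1}$ is below a fixed positive number. So, as in (i), bounded stepsizes are also bounded away from zero.

As $\lambda\uparrow1+r$, we have $\kappa(\psi)\to1+r=\phi\psi$. Fix $\lambda<1+r$ with $\kappa(\psi)\ge\eta_0\phi\psi$. By concavity, $\kappa$ is positive on $[0,\psi]$ and $\kappa(t)\ge\eta_0\phi t$ there. Since $\sigma_k=\tau_k$ and $\hat q^k=q^k$, inequality \eqref{oldtest} implies \eqref{cond} with $\eta=\sqrt{\eta_0}$.

(iii) Substitution in \eqref{kappa} gives
\[
\begin{array}{lll}
r>1/3: & \lambda=3/2, & \kappa(1/2)=2/(1+r);\\[2pt]
r=1/3: & \lambda\uparrow3/2, & \kappa(1/2)=\lambda-\frac3{16}(1-\frac23\lambda)\to3/2;\\[2pt]
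r<1/3: & \lambda=\frac{1+3r}{2(1-r)}, & \kappa(1/2)=2r/(1-r)^2.
\end{array}
\]
These values of $\lambda$ satisfy \eqref{lam}; note that $1/(1-r)\le(5+3r)/4$ for $r\le1/3$. In each case $2\kappa(1/2)$ equals or tends to $\Theta(\phi)$. Hence we may fix $\lambda$ with $\tau\sigma\|A\|^2<2\kappa(1/2)$. Take $\psi=1$, and take $\rho,\eta<1$ so close to $1$ that $\tau\sigma\|A\|^2\le\eta^2(1+\rho)\kappa(1/(1+\rho))$.
\end{proof}

Parameters for Algorithm 1 with $\psi>1$ exist for every $\phi>1$. Indeed, $\lambda=r+1/2$ gives $\kappa(1/2)=r(1+r)/a>0$, and one takes $\rho$ and $\psi$ near $1$. For $\phi\le2$, we may take $\lambda$ equal or arbitrarily close to $3/2$. The constant in \eqref{test} at $\tau_k=\tau_{k-1}$ is then as close to $\Theta(\phi)$ as desired. For example, $\phi=\lambda=1.5$, $\rho=0.9$ and $\psi=1.1$ give more than $2.33\eta^2$. The constant in \eqref{oldtest} is $1.5\eta_0^2$, and $\Theta(1.5)=2.4$.

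By \eqref{scheme}, there are $u^k\in\partial_{\delta_k}f(x^k)$ and $v^k\in\partial_{\varepsilon_k}g(y^k)$ such that, for $k\ge1$,
\begin{equation}\label{lin}
z^{k+1}-z^k=(1-r)p^k,\qquad u^k=-\frac{p^k}{\tau_{k-1}}-A^*y^{k-1},\qquad v^k=-\frac{q^k}{\sigma_k}+Ax^k.
\end{equation}
Define
\begin{align*}
V_k&=\frac{\|z^{k+1}\|^2}{1-r}+(1+r-\lambda)\|p^k\|^2+\gamma_k\|y^k\|^2+(1-\gamma_k)\|y^{k-1}\|^2,\\
H_k&=\tau_k\ip{u^{k+1}}{x^{k+1}}-b_k\ip{u^k}{\xi^k}+b_k\ip{v^k}{y^k}+d_k\ip{v^{k+1}}{y^{k+1}}-d_k\ip{v^k}{q^{k+1}}.
\end{align*}
A nonnegative multiple of $\|p^k\|^2$ also occurs in the energies of \cite{Soe,STV2}. Here its coefficient may be negative. The terms weighted by $d_k$ use the convexity of $g$ between consecutive dual iterates, and they are responsible for the sharp constant.

\begin{lemma}\label{L2}
Take the stepsizes and constants of an admissible run. Let $x^k,y^k,z^k,u^k,v^k$ be any vectors satisfying the linear relations \eqref{lin}.

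(i) If \eqref{cond} holds for these vectors at the index $k$, then $2H_k+V_{k+1}+s_k^2\le V_k$, where
\[
s_k^2=c\big(\|p^k\|^2+\|p^{k+1}\|^2+(1-\gamma_k)\|q^k\|^2+\gamma_{k+1}\|q^{k+1}\|^2\big)
\]
and $c>0$ depends only on $\phi,\lambda,\rho,\psi,\eta,\kappa_0$. Only the relations with indices $k$ and $k+1$ are needed.

(ii) If $V_k\le B^2$ for $j\le k\le N$, with $B\ge0$, then $\|z^{k+1}\|+\|x^k\|+\|y^{k-1}\|\le C(\|z^j\|+B)$ for these $k$.
\end{lemma}
\begin{proof}
(i) Insert \eqref{lin} into $H_k$ and use $\tau_k=b_k+d_k$. The terms containing $A$ add up to $-b_k\ip{A\xi^k}{q^k}+d_k\ip{A\xi^k}{q^{k+1}}$. Therefore
\begin{align*}
-H_k={}&\ip{p^{k+1}}{x^{k+1}}-t_k\ip{p^k}{\xi^k}+b_k\ip{A\xi^k}{\hat q^k}\\
&+(1-\gamma_k)\ip{q^k}{y^k}+\gamma_{k+1}\ip{q^{k+1}}{y^{k+1}}-\rho(1-\gamma_k)\ip{q^k}{q^{k+1}}.
\end{align*}
Now use $p^{k+1}=\xi^k+rp^k$ and the identities
\begin{align*}
2\ip{p^{k+1}}{x^{k+1}}&=\frac{\|z^{k+2}\|^2-\|z^{k+1}\|^2}{1-r}+(1+r)\|p^{k+1}\|^2,\\
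2\ip{q^i}{y^i}&=\|y^i\|^2-\|y^{i-1}\|^2+\|q^i\|^2\qquad(i=k,k+1).
\end{align*}
Completing the squares, we obtain
\begin{equation}\label{ident}
\begin{split}
V_k-V_{k+1}-2H_k={}&\kappa(t_k)\|\xi^k\|^2+2b_k\ip{A\xi^k}{\hat q^k}+(1-\gamma_k)\|\hat q^k\|^2\\
&+a\Big\|p^k+\frac{\lambda r-t_k}{a}\xi^k\Big\|^2+\big(\gamma_{k+1}-\rho^2(1-\gamma_k)\big)\|q^{k+1}\|^2.
\end{split}
\end{equation}
Since $b_k^2/(1-\gamma_k)=\tau_k\sigma_k/(1+\rho)$, condition \eqref{cond} bounds the first line on the right from below by
\[
(1-\eta)\big(\kappa_0\|\xi^k\|^2+(1-\gamma_k)\|\hat q^k\|^2\big).
\]
We also have $\gamma_{k+1}\ge\rho/(\rho+\psi)$ and $1-\gamma_k\le\psi/(\rho+\psi)$. Hence $\rho^2(1-\gamma_k)\le\rho\psi\gamma_{k+1}$, and the last coefficient in \eqref{ident} is at least $(1-\rho\psi)\gamma_{k+1}$.

As $0<t_k\le\psi$, the two squares in the primal variables control $\|p^k\|^2+\|p^{k+1}\|^2$. Finally,
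\[
(1-\gamma_k)\|q^k\|^2\le2(1-\gamma_k)\|\hat q^k\|^2+2\gamma_{k+1}\|q^{k+1}\|^2.
\]
This proves (i).

(ii) Let $m\ge0$ be given by $m^2=\max\{0,(\lambda-1-r)/(1-r)\}$. By \eqref{lam}, $m<1/2$. The bound $V_k\le B^2$ implies
\begin{equation}\label{maxp}
\|z^{k+1}\|^2+(1-r)(1-\gamma_k)\|y^{k-1}\|^2\le B^2+m^2\|z^{k+1}-z^k\|^2.
\end{equation}
Thus $(1-m)\|z^{k+1}\|\le B+m\|z^k\|$. By induction, $\|z^{k+1}\|\le\max\{\|z^j\|,B/(1-2m)\}$. The bound on $x^k$ follows from \eqref{lin}. The bound on $y^{k-1}$ follows from \eqref{maxp}, because $1-\gamma_k\ge\underline\tau/(2\bar\tau)$.
\end{proof}

For $w=(x,y)$, let $V_k(w)$ denote $V_k$ evaluated on the sequences $x^k-x$, $z^k-x$ and $y^k-y$. Put
\[
w^k=\Big(\frac{x^k+\rho x^{k+1}}{1+\rho},\ y^k\Big),\qquad \hat e_k=2\tau_k(e_k+e_{k+1}).
\]

\begin{lemma}\label{L3}
For every admissible run, every $w\in\mathcal D$ and every $k\ge1$,
\begin{equation}\label{descent}
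2\tau_kG_w(w^k)+V_{k+1}(w)+s_k^2\le V_k(w)+\hat e_k.
\end{equation}
\end{lemma}
\begin{proof}
The shifted sequences, together with $u^k+A^*y\in\partial_{\delta_k}P_w(x^k)$ and $v^k-Ax\in\partial_{\varepsilon_k}D_w(y^k)$, satisfy \eqref{lin} and \eqref{cond}. Apply the approximate subgradient inequality to each of the five terms of the corresponding $H_k$. Since $P_w(x)=D_w(y)=0$, this gives
\begin{align*}
H_k+\tfrac12\hat e_k\ge{}&\tau_kP_w(x^{k+1})+b_k\big(P_w(x^k)-P_w(x^{k+1})\big)\\
&+b_kD_w(y^k)+d_kD_w(y^{k+1})+d_k\big(D_w(y^k)-D_w(y^{k+1})\big)\\
={}&b_kP_w(x^k)+d_kP_w(x^{k+1})+\tau_kD_w(y^k)\ \ge\ \tau_kG_w(w^k).
\end{align*}
Lemma \ref{L2}(i) completes the proof.
\end{proof}

We measure the accuracy of an iterate by the computable residual
\[
R^k=(u^k+A^*y^k,\ v^k-Ax^k)=\Big(A^*q^k-\frac{p^k}{\tau_{k-1}},\ -\frac{q^k}{\sigma_k}\Big).
\]
Its norm is equivalent to $\|p^k\|+\|q^k\|$, up to constants $C$. The approximate subgradient inequalities give
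\begin{equation}\label{gapres}
G_w(x^k,y^k)\le\ip{R^k}{(x^k,y^k)-w}+e_k\qquad(w\in\mathcal D).
\end{equation}
Set $\Omega=\|(x^0,y^0)-\bar w\|^2+\|(x^1,y^1)-\bar w\|^2+\sum_{k\ge1}e_k$.

\begin{theorem}\label{T1}
Consider an admissible run. In particular, it may be a run of Algorithm 1, or a run with fixed stepsizes and $\tau\sigma\|A\|^2<\Theta(\phi)$. Then $(x^k,y^k)$ converges to a saddle point of \eqref{prob}, and $\sum_{k\ge1}\|R^k\|^2\le C\Omega$. The averages $(X^N,Y^N)=\sum_{k=1}^N\tau_kw^k/\sum_{k=1}^N\tau_k$ satisfy
\[
G_w(X^N,Y^N)\le\frac{C(\Omega+\|w-\bar w\|^2)}{N}\qquad(w\in\mathcal D).
\]
\end{theorem}
\begin{proof}
Taking $w=\bar w$ in \eqref{descent} gives $V_k(\bar w)\le C\Omega$ for all $k$. By Lemma \ref{L2}(ii), the squared distances of $x^k,z^k$ from $\bar x$ and of $y^k$ from $\bar y$ are at most $C\Omega$. In particular, $V_k(w)\ge-C\|p^k\|^2\ge-C\Omega$ for every $w$. Summing \eqref{descent} yields $\sum s_k^2\le C\Omega$, and hence $\sum\|R^k\|^2\le C\Omega$. So $p^k$, $q^k$ and $R^k$ tend to zero.

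Let $w^\infty$ be a cluster point of $(x^k,y^k)$. By \eqref{gapres} and lower semicontinuity, $G_w(w^\infty)\le0$ for all $w\in\mathcal D$. Thus $w^\infty$ is a saddle point. The sequence $V_k(w^\infty)$ is bounded below, and by \eqref{descent} it decreases up to summable errors. It therefore converges, and its limit is zero because this is so along a subsequence. Since $p^k,q^k\to0$, we conclude that $(x^k,y^k)\to w^\infty$.

For the last assertion, sum \eqref{descent} over $1\le k\le N$. Then use the convexity of $G_w$, the bound $V_{N+1}(w)\ge-C\Omega$ and $\sum_{k=1}^N\tau_k\ge N\underline\tau$.
\end{proof}

\subsection{Nonergodic rate with fixed or safeguarded stepsizes}
Let $\rho>0$, and fix $\chi$ with $\max\{r,1/(1+\rho)\}<\chi<1$. Put
\[
\mathcal E_k=\|R^k\|^2+\sum_{i\ge k}e_i.
\]
The following safeguard acts only while this quantity is well above its smallest previous value.

\medskip\noindent\rule{\textwidth}{0.6pt}\\
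{\bf Algorithm 2.} Safeguarded linesearch
\begin{enumerate}
\item Initialize as in Algorithm 1 with $\rho>0$, and choose $\vartheta\ge1$. For $k=1,2,\dots$, perform Step 2 or Step 3.
\item If $k=1$ or $\mathcal E_{k-1}\le\vartheta\min_{1\le i<k}\mathcal E_i$, perform iteration $k$ of Algorithm 1 and set $\tilde x^{k+1}=0$. Call this iteration \emph{free}.
\item Otherwise compute \eqref{scheme} with $\tau_k=\tau_{k-1}$.
\begin{enumerate}
\item If \eqref{test} holds both for $\xi=\xi^k$ and for $\xi=\xi^k-(1-\chi)\tilde x^k$, accept the trial and set $\tilde x^{k+1}=\chi\tilde x^k+\xi^k$. Call this iteration \emph{steady}.
\item If not, run Step 3 of Algorithm 1 from the trial value $\mu\tau_{k-1}$, and set $\tilde x^{k+1}=0$.
\end{enumerate}
\end{enumerate}
\noindent\rule{\textwidth}{0.6pt}

\medskip
The vector $A\tilde x^k$ can be updated recursively, so the second test needs no additional product with $A$. The proof of Lemma \ref{L1}(i) applies without change. Hence every run of Algorithm 2 is admissible, and Theorem \ref{T1} holds for it.

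\begin{lemma}\label{L4}
Every admissible run satisfies $\|R^{k+1}\|^2\le C(\|R^k\|^2+e_k+e_{k+1})$. Consequently, $\mathcal E_{k+1}\le C\mathcal E_k$.
\end{lemma}
\begin{proof}
We have $\ip{u^{k+1}-u^k}{\xi^k}\ge-\delta_k-\delta_{k+1}$ and $\ip{v^{k+1}-v^k}{q^{k+1}}\ge-\varepsilon_k-\varepsilon_{k+1}$. By \eqref{lin} and $p^{k+1}=\xi^k+rp^k$, these inequalities imply
\begin{align*}
\|\xi^k\|^2/\tau_k&\le C(\|p^k\|+\|q^k\|)\|\xi^k\|+\delta_k+\delta_{k+1},\\
\|q^{k+1}\|^2/\sigma_{k+1}&\le C(\|\xi^k\|+\|q^k\|)\|q^{k+1}\|+\varepsilon_k+\varepsilon_{k+1}.
\end{align*}
Young's inequality now bounds $\xi^k$, and then $p^{k+1}$ and $q^{k+1}$.
\end{proof}

The next estimate does not depend on the length of the interval $[j,N]$.

\begin{lemma}\label{L5}
Consider an admissible run with $\tau_{j-1}=\dots=\tau_N=\tau$, where $1\le j\le N$. Define $\tilde x^k$ by \eqref{filter} with $\tilde x^j=0$. Suppose that \eqref{test} holds for $\xi=\tilde x^{k+1}-\tilde x^k$ whenever $j\le k<N$. Then $\mathcal E_N\le C\mathcal E_j$.
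\end{lemma}
\begin{proof}
We may assume $N>j$. For $j\le k\le N$, the coefficients of \eqref{lin} are constant. Write $b=\tau/(1+\rho)$ and $d=\rho b$. Apply the recursion \eqref{filter} also to $y,z,u,v$, starting from
\[
\tilde y^{j-1}=-q^j/\chi,\qquad \tilde z^j=-\frac{1-r}{\chi-r}\,p^j.
\]
Then $\tilde y^j=0$, and the first relation of \eqref{lin} holds for the new sequences at $k=j$. Choose $\tilde u^j,\tilde v^j$ so that the other two relations also hold at $k=j$. All these initial vectors have norm at most $C\|R^j\|$. By linearity and induction, the new sequences satisfy \eqref{lin} for $j\le k\le N$. Let
\[
M=\max_{j\le k\le N}\big(\|\tilde z^{k+1}\|+\|\tilde x^k\|+\|\tilde y^{k-1}\|\big).
\]

Fix $n$ with $j<n\le N$. Temporarily replace $\tilde y^n$ by $0$, and redefine $\tilde v^n$ by \eqref{lin}. The relations with indices $j,\dots,n$ remain valid. So does \eqref{cond} for $j\le k<n$, since our hypothesis involves only the primal sequence. Summing Lemma \ref{L2}(i) gives
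\begin{equation}\label{sumtilde}
\tilde V_n^0\le\tilde V_j-2\sum_{k=j}^{n-1}\tilde H_k,
\end{equation}
where $\tilde V_n^0$ is the energy of the new sequences with $\tilde y^n$ replaced by $0$. Using $\tilde x^j=0$ and $\tilde y^j=\tilde y^n=0$, we find, in the notation of Lemma \ref{LZF},
\begin{align*}
\sum_{k=j}^{n-1}\tilde H_k={}&\big[\tau I_n(\tilde u,\tilde x)-bJ_n(\tilde u,\tilde x)\big]+bI_{n-1}(\tilde u,\tilde x)\\
&+\big[(\tau+d)I_{n-1}(\tilde v,\tilde y)-dJ_{n-1}(\tilde v,\tilde y)\big].
\end{align*}
The two modified vectors do not occur on the right. Both $b/\tau$ and $d/(\tau+d)$ are less than $\chi$. Moreover, $\tilde u^k$ and $\tilde v^k$ differ from the sequences started at zero by $\chi^{k-j}\tilde u^j$ and $\chi^{k-j}\tilde v^j$. These differences change the sum by at most $C\|R^j\|M$. Lemma \ref{LZF} and \eqref{sumtilde} therefore give
\[
\tilde V_n^0\le C(\mathcal E_j+\|R^j\|M).
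\]
This also holds for $n=j$.

The proof of Lemma \ref{L2}(ii) does not use the term $\gamma_k\|y^k\|^2$, so it applies to the numbers $\tilde V_n^0$. It yields $M^2\le C(\mathcal E_j+\|R^j\|M)$, and hence $M^2\le C\mathcal E_j$. Since
\[
(1-r)p^{N-1}=\tilde z^N-\chi\tilde z^{N-1},\qquad q^{N-1}=\tilde y^{N-1}-\chi\tilde y^{N-2},
\]
we obtain $\mathcal E_{N-1}\le C\mathcal E_j$. Lemma \ref{L4} finishes the proof.
\end{proof}

\begin{theorem}\label{T2}
Consider a run of Algorithm 2, or a run with fixed stepsizes and $\tau\sigma\|A\|^2<\Theta(\phi)$. Then $\mathcal E_N\le C\min_{1\le k\le N}\mathcal E_k$, and
\begin{equation}\label{half}
\|R^N\|^2\le C\Big(\frac{\Omega}{N}+\sum_{k\ge N/2}e_k\Big).
\end{equation}
If $e_k=O(k^{-2})$, then $\|R^N\|$ and $G(x^N,y^N)$ are $O(1/\sqrt N)$. If $e_k=o(k^{-2})$, both are $o(1/\sqrt N)$.
\end{theorem}
\begin{proof}
For fixed stepsizes, Lemma \ref{L1}(iii) shows that Lemma \ref{L5} applies to every $j\le N$. This gives the first assertion.

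For Algorithm 2, let $N\ge2$ and let $l\le N$ be the last free iteration. Iteration $2$ is free, so $l\ge2$. Each of the iterations $l+1,\dots,N$ is either steady or multiplies the stepsize by at most $\mu$. At most $\ln(\bar\tau/\underline\tau)/\ln(1/\mu)$ of them are of the second kind. Every maximal block of steady iterations satisfies the hypotheses of Lemma \ref{L5}. Apply that lemma within the blocks, and apply Lemma \ref{L4} to the boundedly many remaining transitions. This gives
\[
\mathcal E_N\le C\mathcal E_{l-1}\le C\vartheta\min_{i<l}\mathcal E_i.
\]
None of $\mathcal E_l,\dots,\mathcal E_{N-1}$ is a new minimum, since the next iteration would then be free. The first assertion follows.

Averaging it over $N/2\le k\le N$ gives
\[
\|R^N\|^2\le\frac CN\sum_{k\ge N/2}\|R^k\|^2+C\sum_{k\ge N/2}e_k.
\]
By Theorem \ref{T1}, the first sum is at most $C\Omega$ and tends to zero. This proves the residual estimates. The gap estimates follow from \eqref{gapres}.
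\end{proof}

\subsection{Nonergodic rate without a safeguard}
We now treat the linesearch of \cite{FLQC} as it stands. The proof compares the iterate with a moving average. Such comparison points are used for the subgradient method in \cite{ZG}. Averaging the inequalities \eqref{descent} is analogous to the ergodic argument in \cite{MS}.

\begin{theorem}\label{T3}
Consider an admissible run with $\lambda<1+r$, such as a run of Algorithm 1 or a run of IP-GRPDAL with bounded stepsizes. Suppose that the summable sequence $e_k$ is $O(1/k)$. Then $\|R^N\|$ and $G(x^N,y^N)$ are $O(N^{-\nu})$, where $\nu>0$ depends only on $\phi,\lambda,\rho,\psi,\eta,\kappa_0$. With exact subproblems, $\|R^N\|\le C\sqrt\Omega\,N^{-\nu}$.
\end{theorem}
\begin{proof}
In this proof, $X\times Y$ carries the inner product whose squared norm is $\|x\|^2/(1-r)+\|y\|^2$. Then $V_k(w)=\|W^k-w\|^2+U_k$, where
\[
W^k=(z^{k+1},\,y^{k-1}+\gamma_kq^k),\qquad U_k=(1+r-\lambda)\|p^k\|^2+\gamma_k(1-\gamma_k)\|q^k\|^2\ge0.
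\]
Furthermore,
\begin{align*}
\Delta^k:=W^{k+1}-W^k&=\big((1-r)p^{k+1},\ (1-\gamma_k)q^k+\gamma_{k+1}q^{k+1}\big),\\
w^k-W^k&=\big((rp^k+\rho p^{k+1})/(1+\rho),\ (1-\gamma_k)q^k\big).
\end{align*}
Hence $\|\Delta^k\|$, $\|w^k-W^k\|$ and $\sqrt{U_k}$ are at most $Ms_k$, for some $M\ge1$ depending only on the listed parameters. The function
\[
\ell_k(w)=V_k(w)-V_{k+1}(w)-s_k^2+\hat e_k
\]
is affine with gradient $2\Delta^k$, and $2\tau_kG_w(w^k)\le\ell_k(w)$ on $\mathcal D$.

\emph{Step 1: a moving comparison point.} Fix $j\le N$. Put $n_j=\sum_{k=j}^N\tau_k^2$, $h=32M^2\sqrt{n_j}$ and $\alpha_k=\tau_k/h<1$. Starting from $\hat w^j=w^j$ and $\Lambda_j=\ell_j/\alpha_j$, define for $j\le k\le N$
\[
\hat w^{k+1}=(1-\alpha_k)\hat w^k+\alpha_kw^k,\qquad \Lambda_{k+1}=(1-\alpha_k)\Lambda_k+\ell_k.
\]
By convexity and induction, $2hG_w(\hat w^k)\le\Lambda_k(w)$ on $\mathcal D$. The antisymmetry of $G$ gives
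\[
\Lambda_k(\hat w^k)\ge0,\qquad \alpha_k\Lambda_k(w^k)+\ell_k(\hat w^k)\ge0.
\]
Write $2B^k$ for the gradient of $\Lambda_k$. The second inequality yields
\[
\tfrac12\Lambda_{k+1}(\hat w^{k+1})\le\tfrac12\Lambda_k(\hat w^k)+\ell_k(\hat w^k)+\alpha_k\ip{B^k+B^{k+1}}{w^k-\hat w^k}.
\]
With $Z^k=W^k-\hat w^k$, we also have
\[
V_{k+1}(\hat w^{k+1})-V_{k+1}(\hat w^k)=-\alpha_k\ip{Z^k+Z^{k+1}+\Delta^k}{w^k-\hat w^k}.
\]
Set $\Psi_k=\frac12\Lambda_k(\hat w^k)+V_k(\hat w^k)\ge\|Z^k\|^2$ and $F^k=B^k-Z^k$. Adding the last two displays gives
\begin{equation}\label{Psi}
\Psi_{k+1}+s_k^2\le\Psi_k+\hat e_k+\alpha_k\ip{F^k+F^{k+1}-\Delta^k}{w^k-\hat w^k}.
\end{equation}
The definitions also give $F^{k+1}=(1-\alpha_k)F^k+\alpha_k(w^k-W^k)$.

\emph{Step 2: a bound on forward sums.} Let $\Phi^2=\max_{j\le n\le N+1}(\Psi_n+\sum_{k=j}^{n-1}s_k^2)$. Then $\|w^k-\hat w^k\|\le2M\Phi$ and $\sum_{k=j}^N\alpha_ks_k\le\Phi/(32M^2)$. The recursion for $F^k$ implies
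\[
\sum_{k=j}^N\alpha_k\|F^k\|\le\|F^j\|+M\sum_{k=j}^N\alpha_ks_k,\qquad \|F^{k+1}\|\le\|F^k\|+Ms_k.
\]
Summing \eqref{Psi}, we obtain
\[
\Phi^2\le\Psi_j+\sum_{k=j}^N\hat e_k+4M\|F^j\|\Phi+\tfrac14\Phi^2.
\]
Here $\|F^j\|\le2Ms_j/\alpha_j$ and $\Psi_j\le(3M^2s_j^2+\hat e_j)/\alpha_j$. Young's inequality gives a constant $C_0$, depending only on $M$, such that
\begin{equation}\label{A1}
\sum_{k=j}^Ns_k^2\le C_0\frac{n_j}{\tau_j^2}(s_j^2+\hat e_j)+2\sum_{k=j}^N\hat e_k.
\end{equation}

\emph{Step 3: the rate.} Let $j_0=\lceil N/2\rceil$ and $e_*=\max_{j_0\le k\le N}\hat e_k/\tau_k^2$. Put $\Sigma_j=\sum_{k=j}^N(s_k^2+e_*\tau_k^2)$. For $j_0\le j<N$, inequality \eqref{A1} implies
\[
\Sigma_j\le(C_0+3)\frac{n_j}{\tau_j^2}(\Sigma_j-\Sigma_{j+1}).
\]
With $2\nu=1/(C_0+3)$, it follows that $\Sigma_{j+1}\le\exp(-2\nu\tau_j^2/n_j)\Sigma_j$. Moreover,
\[
\frac{\tau_j^2}{n_j}\ge\frac{\tau_j^2}{n_{j+1}+\bar\tau^2}\ge\ln\frac{n_j+\bar\tau^2}{n_{j+1}+\bar\tau^2}.
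\]
Therefore $s_N^2\le\Sigma_N\le\big(4\bar\tau^2/(N\underline\tau^2)\big)^{2\nu}\Sigma_{j_0}$. Finally, $\Sigma_{j_0}\le C(\Omega+Ne_*)$, and $Ne_*$ is bounded. The claims follow from $\|R^N\|\le Cs_N$ and \eqref{gapres}.
\end{proof}

\section{Examples}\label{S4}
\subsection{Sharpness of the stepsize condition}
Let $A$ be multiplication by a real number $s$, and let $\tau_k=\sigma_k=1$. Then \eqref{lin} reads
\begin{equation}\label{mat}
\binom{z^{k+1}}{y^k}=\mathcal M_s\binom{z^k}{y^{k-1}}-\binom{(1-r)u^k}{su^k+v^k},\qquad
\mathcal M_s=\begin{pmatrix}1&-(1-r)s\\ s&1-s^2\end{pmatrix}.
\end{equation}
The characteristic polynomial of $\mathcal M_s$ is $\zeta^2-(2-s^2)\zeta+1-rs^2$.

\begin{theorem}\label{T4}
Let $X=Y=\mathbb R$ and $f=g=0$. If $\tau\sigma\|A\|^2\ge4\phi/(1+\phi)$, then \eqref{grpda} fails to converge from some starting point. Hence the condition $\tau\sigma\|A\|^2<\Theta(\phi)$ is sharp for each $\phi\in(1,3]$.
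\end{theorem}
\begin{proof}
After rescaling, the iteration is \eqref{mat} with $u^k=v^k=0$ and $s^2=\tau\sigma\|A\|^2$. At $\zeta=-1$, the characteristic polynomial equals $4-(1+r)s^2\le0$. So there is a real eigenvalue $\zeta\le-1$. If $(x^0,y^0)=(z^1,y^0)$ is a corresponding eigenvector, then $(z^{k+1},y^k)$ does not converge. Neither does $(x^k,y^k)$, since convergence of $x^k$ would imply that of $z^k$.
\end{proof}

If $0<s^2<4(1-r)$, then $\mathcal M_s$ has a nonreal eigenvalue $\zeta$ with an eigenvector $(c,1)$, and
\begin{equation}\label{eig}
|\zeta|^2=1-rs^2,\qquad|\zeta-1|^2=(1-r)s^2,\qquad|c|^2=1-r.
\end{equation}
Take $X=Y=\mathbb C\cong\mathbb R^2$, $f=g=0$ and $s^2=(1-r)/N$, and start at this eigenvector. Then $\|R^N\|^2\ge|q^N|^2\ge(1-r)^2/(2N)$. Thus the order $\Omega/N$ in \eqref{half} cannot be improved uniformly over problems.

\subsection{Slow last iterates of the unmodified linesearch}
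\begin{theorem}\label{T5}
Fix $\phi\in(1,(1+\sqrt5)/2)$ and $\eta_0\in(0,1)$. There are constants $c_1,C_1,\nu_1>0$ with the following property. For each $N=2^M$, $M\ge1$, there are a problem \eqref{prob} and a starting point with $\|A\|\le12$ and $\Omega\le C_1$ for which exact IP-GRPDAL, with $S=T=I$ and $\beta=\tau_0=1$, accepts the trial value $\tau_k=1$ for all $k\le N$ and
\[
\|R^N\|^2\ge\|y^N-y^{N-1}\|^2\ge c_1N^{-1+\nu_1}.
\]
\end{theorem}
\begin{proof}
We construct $A$ and sequences satisfying \eqref{lin} with unit stepsizes such that, for $1\le k\le N$,
\begin{equation}\label{goal}
\ip{u^k}{x^k-x}\ge0,\qquad\ip{v^k}{y^k-y}\ge0,\qquad\|A^*q^k\|\le\eta_0\|q^k\|
\end{equation}
for all $x\in\{0,x^1,\dots,x^N\}$ and $y\in\{0,y^1,\dots,y^N\}$. Let $f$ and $g$ be the indicator functions of the convex hulls of these two sets. Then the origin is a saddle point, $u^k\in\partial f(x^k)$ and $v^k\in\partial g(y^k)$. The test \eqref{oldtest} also holds. So the sequences are the iterates started from $x^0=z^1$ and $y^0$.

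The space $X=Y$ is the orthogonal sum of $M+1$ copies of $\mathbb C$, called slow blocks, and one fast block $\mathbb R^{N+1}$. The operator $A$ is block diagonal. The slow blocks are switched on one after another, and each increases the residual. The fast block compensates for their violation of the first two inequalities in \eqref{goal}.

\emph{Slow blocks.} For $0\le i\le M$, put $T_i=2^{-i}N$ and $k_i=N-T_i$, and let $k_{M+1}=N$. The sets $\mathcal I_i=\{k:k_i<k\le k_{i+1}\}$ partition $\{1,\dots,N\}$, and $|\mathcal I_i|\ge T_i/2$. Let $\omega\in(0,1/2]$ be chosen below. Define $E_i=(1+\omega)^i/N$ and positive numbers $B_i$ by
\[
B_0=1,\qquad B_i^2=\omega E_{i-1}T_i\quad(i\ge1).
\]
Then $\sum_{l\le i}B_l^2/T_l=E_i$ and $\sum_iB_i^2\le2$.

On block $i$, let $A$ be multiplication by $a_i=\sqrt{\epsilon_0/T_i}$, where $\epsilon_0=\eta_0^2(1-r)/2$. Let $\zeta_i$ and $(\hat c_i,1)$ be the eigenvalue and eigenvector from \eqref{eig} for $s=a_i$. Put $\pi_0\equiv1$. For $i\ge1$, let $\pi_i(k)$ equal $0$ for $k\le k_i$, equal $1$ for $k\ge k_{i+1}$, and be linear in between. Set
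\[
(z_i^{k+1},y_i^k)=B_i\pi_i(k)\zeta_i^{k-k_i}(\hat c_i,1)\qquad(0\le k\le N),
\]
and define $x_i^k,u_i^k,v_i^k$ by \eqref{lin}.

We have $|y_i^k|\le B_i$ and $|x_i^k|\le2B_i/(1-r)$. By \eqref{mat}, $u_i^k=v_i^k=0$ unless $i\ge1$ and $k\in\mathcal I_i$. In that case $|\pi_i(k)-\pi_i(k-1)|\le2/T_i$, so both are bounded by a multiple of $B_i/T_i$ depending only on $r$. Hence, for $k\in\mathcal I_i$, the slow blocks contribute at least
\begin{equation}\label{defect}
-C_2\,\omega E_i
\end{equation}
to each inner product in \eqref{goal}, where $C_2>0$ depends only on $r$.

Bernoulli's inequality gives $|\zeta_l|^{2n}\ge1-r\epsilon_0\ge1/2$ for $0\le n\le T_l$. If $k\in\mathcal I_i$ and $l\le\max\{i-1,0\}$, then $\pi_l(k-1)=\pi_l(k)=1$. For such $l$, \eqref{eig} gives $|q_l^k|^2\ge(1-r)\epsilon_0B_l^2/(2T_l)$. Since $1+\omega\le3/2$ and $a_l^2\le\eta_0^2/2$ for all $l$, the slow part of $q^k$ satisfies
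\begin{equation}\label{slow}
\|q^k_{\rm slow}\|^2\ge c_1E_i,\qquad\|A^*q^k_{\rm slow}\|^2\le\tfrac12\eta_0^2\|q^k_{\rm slow}\|^2\qquad(k\in\mathcal I_i),
\end{equation}
with $c_1=(1-r)\epsilon_0/3$.

\emph{Fast block.} Let $\mathbf e_0,\dots,\mathbf e_N$ be an orthonormal basis, and put $\mathbf e_{-1}=0$. Define $A\mathbf e_k=6(\mathbf e_k-\mathbf e_{k-1})$, so that $\|A\|\le12$. Let $\epsilon_1=\eta_0^2c_1/1152$. Put $m_k=\sqrt{\epsilon_1E_i}$ for $k\in\mathcal I_i$, and $m_0=m_1$. Then $m_{k-1}\le m_k\le2m_{k-1}$ and $m_k\le1$.

In this block, take $x^k=y^k=m_k\mathbf e_k$ for $k\ge1$, together with $y^0=m_0\mathbf e_0$ and $z^1=0$. Then $z^k$ is a convex combination of $0,x^1,\dots,x^{k-1}$, and \eqref{lin} gives
\[
u^k=z^k-m_k\mathbf e_k+6m_{k-1}(\mathbf e_k-\mathbf e_{k-1}),\qquad
v^k=5m_k\mathbf e_k-(6m_k-m_{k-1})\mathbf e_{k-1}.
\]
Thus $\ip{u^k}{x^k}\ge2m_k^2$ and $\ip{v^k}{y^k}=5m_k^2$. For $1\le l\le N$ with $l\ne k$, we have $\ip{u^k}{x^l}\le m_k^2$ and $\ip{v^k}{y^l}\le0$. So this block contributes at least $m_k^2=\epsilon_1E_i$ to each inner product in \eqref{goal}.

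\emph{Conclusion.} Choose $\omega=\min\{1/2,\epsilon_1/C_2\}$. By \eqref{defect}, the first two inequalities in \eqref{goal} hold. The third follows from \eqref{slow} and
\[
\|A^*q^k_{\rm fast}\|^2\le576\,m_k^2\le\tfrac12\eta_0^2\|q^k_{\rm slow}\|^2.
\]
All the points constructed are bounded independently of $N$, so $\Omega\le C_1$. Finally, $N\in\mathcal I_M$, and \eqref{slow} gives $\|q^N\|^2\ge c_1E_M=c_1N^{-1+\nu_1}$ with $\nu_1=\log_2(1+\omega)$.
\end{proof}

\section{Conclusions}\label{S5}
For $1<\phi\le3$, the exact stepsize threshold of the golden ratio primal-dual algorithm is $4\phi/(1+\phi)$, and summable type-2 errors do not change it. Below this threshold, the ergodic rate is $O(1/N)$, and the nonergodic rate is $o(1/\sqrt N)$ for tolerances $o(k^{-2})$. The safeguarded linesearch has the same rates. The original IP-GRPDAL with bounded stepsizes has a polynomial nonergodic rate, whose best dimension-free exponent for the residual lies strictly between $0$ and $1/2$.

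The exponent supplied by the proof of Theorem \ref{T3} is very small, and we have not determined its best value. We also leave open the exact threshold for $\phi>3$, and the design of a linesearch that approaches $\Theta(\phi)$ for $2<\phi\le3$.

\end{document}
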